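\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Communication Thresholds for Distributed Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $N$ agents, each owning up to $n$ candidates, must choose one candidate per agent to maximize a monotone submodular utility. A node can evaluate the utility only on candidates whose embeddings it holds. We determine the best approximation factor attainable with communication sublinear in $n$, for every team size. This factor $\rho_N$ is the value of an explicit linear program: $\rho_N-\varepsilon$ is attained with $O(\log n)$ embedding transfers, while $\rho_N+\varepsilon$ needs $\Omega(n)$ transfers, and $\Omega(n)$ bits however the embeddings are encoded. For every $N$, the threshold is strictly above the continuous greedy factor $1-1/e$. For two agents it equals $(1+1/e)/2$, and for facility-location utilities the threshold is $1-(1-1/N)^N$. We also determine the cost of smaller factors in large teams. With $B$ transfers and $n\ge N$, the best factor is $\Theta(\min\{1,\sqrt{B+N}/N\})$, so every constant factor needs $\Omega(N^2)$ transfers, with or without a server. With no communication the best factor is $(\sqrt2+o(1))/\sqrt N$ for large $n$, and sublinearly many uploads do not improve it unless agents also download.
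\end{abstract}

\section{Introduction}

Sensor placement, exemplar selection and multi-robot monitoring all ask a team to make choices whose joint value has diminishing returns~\cite{survey}. When agent $i$ chooses from its own block $\cP_i$ of a ground set $\cP$, the task is
\begin{equation}\label{eq:prob}
\max\{f(S): |S\cap\cP_i|\le 1,\ i=1,\dots,N\},
\end{equation}
with $f$ monotone and submodular. The \emph{Sequential Greedy} (SG) algorithm guarantees half of the optimum~\cite{fnw}. The \emph{Continuous Greedy} (CG) algorithm guarantees $1-1/e$~\cite{ccpv} and has several distributed versions~\cite{mhk,rk}.

In a network, an agent must receive the embeddings of other agents' candidates before it can measure their overlap with its own. Rostami and Kia~\cite{atcg} identify these transfers as the bottleneck of CG. Their algorithm, ATCG, delays uploads by a threshold $\tau$ and guarantees $1-e^{-\max\{\tau,1-c\}}$ at curvature $c$. They take the factor of CG as the target, and they list planned activation and fully decentralized networks as directions for further work. Behind that work lies a question about all protocols: which factors can a team reach without shipping a constant fraction of its data, and what does each factor cost?

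\emph{Statement of contribution}: We answer the first part exactly. We answer the second up to constants below $1-1/e$, and for fixed $N$ up to a factor $O(\log n)$ above it. Table~\ref{tab:main} collects the results. The main one is a sharp threshold $\rho_N$ at which the cost jumps from logarithmic to linear in the block size $n$ (Theorem~\ref{thm:main}). A single linear program gives both sides. Its primal solutions are hard instances, and its dual solutions are the parameters of an optimal protocol, which we call \emph{Sampled Multiplicative Weights} (SMW). We solve the program for two agents and show that it exceeds $1-1/e$ for every $N$ (Theorem~\ref{thm:value}). We also find the threshold for facility location, the utility used in the experiments of~\cite{atcg} (Theorem~\ref{thm:fl}). For large teams, we give a communication-free policy that is optimal including its leading constant (Theorem~\ref{thm:silent}), and the order of the best factor at every budget (Theorem~\ref{thm:budget}).

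\begin{table}[t]
\centering
\caption{Embedding transfers needed for factor $\alpha$, when $n\ge N$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Factor & Transfers\\
\hline
$\alpha\le(\sqrt2-o(1))/\sqrt N$ & $0$\\
$10/\sqrt N\le\alpha\le1-1/e-\varepsilon$ & $\Theta_\varepsilon(\alpha^2N^2)$\\
$\alpha\le\rho_N-\varepsilon$ & $O_{N,\varepsilon}(\log n)$\\
$\rho_N+\varepsilon\le\alpha\le1$ & $\Theta_{N,\varepsilon}(n)$\\
\hline
\end{tabular}
\end{table}

\emph{Related work}: Accelerated CG~\cite{bv} and the Poisson process of~\cite{poisson} reach $1-1/e-\varepsilon$ while activating a number of elements independent of $n$. For coverage utilities, finite-size refinements of $1-1/e$ are known from local search~\cite{fw} and, when the set system is given explicitly, from linear programming~\cite{as}. McGregor and Vu~\cite{mv} showed by a reduction from set disjointness that beating $1-(1-1/N)^N$ takes linear communication. To our knowledge, the threshold for general submodular utilities was not known for any $N\ge2$. The closest exact result is that of Feldman, Norouzi-Fard, Svensson and Zenklusen~\cite{fnsz}, who found the threshold $2/3$ for two parties under a cardinality constraint when communication is one-way. We allow unlimited interaction.

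For restricted information graphs, \cite{gs,gahm} analyze the greedy rule, whose factor is $1/N$ when nothing is shared. Square-root losses are known for composable core-sets under a cardinality constraint~\cite{immm,benw,mz}. Our instances for large teams adapt the idea, used there, of hiding useful elements among redundant ones.

Hiding an optimum by symmetry goes back to~\cite{nw,von}. No-regret learning was applied to partition matroids in~\cite{sgk}. Passing from a payoff inequality to a guarantee for no-regret play follows~\cite{rough}, and choosing payoffs by a linear program follows~\cite{pcm}. The new step here is that payoffs built from several independent samples per agent are exactly dual to the instances that defeat sublinear communication.

\section{Problem Definition}\label{sec:problem}

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. The ground set is the disjoint union of nonempty blocks $\cP_1,\dots,\cP_N$, each of size at most $n$, where $n\ge2$. Write $f(p\mid S)=f(S\cup\{p\})-f(S)$. The utility is normalized ($f(\emptyset)=0$), monotone ($f(p\mid S)\ge0$) and submodular ($f(p\mid S)$ is nonincreasing in $S$). We fix an optimal solution $\{p_1^\star,\dots,p_N^\star\}$ of~\eqref{eq:prob}, with $p_i^\star\in\cP_i$ and value $\OPT$. Appendix~\ref{app:kappa} treats larger budgets per agent.

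The utility has \emph{curvature} at most $c$ if $f(p\mid S)\ge(1-c)f(\{p\})$ whenever $p\notin S$. It is a \emph{facility-location} utility if $f(S)=\sum_u\max_{p\in S}a_{up}$ for a finite nonnegative matrix $(a_{up})$. We write $z_+=\max\{z,0\}$, $e_i$ for a unit vector, $\one$ for the all-ones vector, and $|x|=\sum_ix_i$.

\subsection{Server-Assisted and Decentralized Protocols}

The \emph{nodes} are the agents and one server. At the start, agent $i$ holds the elements of $\cP_i$ and the server holds none. A node has unlimited computing power and can query $f$ on any set of elements that it holds. It has no other access to $f$. A \emph{transfer} copies one element, that is, its embedding, from a node that holds it to any other node. All other messages and shared randomness are free. At the end each agent selects at most one element of its block.

A protocol has \emph{cost} $B$ and \emph{factor} $\alpha$ on a class of utilities if, for every utility in the class, it makes at most $B$ transfers in expectation and its output $S$ satisfies $\E f(S)\ge\alpha\,\OPT$. The default class is all normalized monotone submodular utilities.

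Our lower bounds allow every link, so they hold on every network. Our protocols use only links to the server, as in~\cite{atcg}. To \emph{publish} an element is to upload it and forward it to the other agents, which takes $N$ transfers.

\section{Proposed Algorithm and Theoretical Guarantees}\label{sec:alg}

An instance is hard when each optimal element looks like the rest of its block until it meets another optimal element. We first describe all symmetric instances of this kind, and then derive the algorithm from them.

\paragraph{Symmetric models}
Let block $i$ consist of one \emph{planted} element $o_i$ and infinitely many \emph{decoys}. Describe a finite set by a pair $(x,Y)$, where $x\in\mathbb{Z}_{\ge0}^N$ counts its decoys in each block and $Y\subseteq[N]$ lists its planted elements. A function $g(x,Y)$ is a \emph{model} if the set function it defines is normalized, monotone and submodular. A model is \emph{camouflaged} if
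\begin{equation}\label{eq:cam}
g(x,\{i\})=g(x+e_i,\emptyset)\quad\text{for all $i$ and $x$}.
\end{equation}
Define
\begin{equation}\label{eq:rho}
\rho_N=\min\{g(\one,\emptyset): g\text{ camouflaged},\ g(0,[N])=1\}.
\end{equation}
All constraints are linear in $g$. Replacing $g$ by $\min\{g,1\}$ preserves them, so we may assume $g\le1$. Such functions form a compact set under pointwise convergence, so the minimum is attained. For such $g$, the function $h=1-g$ is nonnegative, nonincreasing and supermodular, and $h(x,[N])=0$ for all $x$.

A model of \emph{depth} $K\ge1$ has only $K$ decoys per block. For it we require~\eqref{eq:cam} only for $x$ in
\[
\mathcal{X}_i=\{x\in\{0,\dots,K\}^N: x_i<K\}.
\]
Then~\eqref{eq:rho} becomes a finite linear program, whose value we call $\rho_{N,K}$. These programs compute $\rho_N$ to any accuracy.

\begin{lem}[Finite depth]\label{lem:depth}
$\rho_{N,K}\le\rho_N\le\rho_{N,K}+N/K$.
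\end{lem}
\begin{proof}
Deleting decoys gives the first inequality. For the second, take an optimal $g\le1$ of depth $K$. Extend $h=1-g$ to all $x$ by replacing each $x_i$ with $\min\{x_i,K\}$, and put
\[
\tilde h(x,Y)=h(x,Y)\prod_{i}\Bigl(1-\frac{x_i+|Y\cap\{i\}|}{K}\Bigr)_+ .
\]
Each factor is a nonnegative, nonincreasing, supermodular set function. A product $uv$ of two such functions is another, because its decrement at an element $p$,
\[
[u(S)-u(S\cup p)]\,v(S)+u(S\cup p)\,[v(S)-v(S\cup p)],
\]
is nonnegative and nonincreasing in $S$. So $1-\tilde h$ is a model. It inherits~\eqref{eq:cam} when $x_i<K$, and both sides of~\eqref{eq:cam} equal $1$ when $x_i\ge K$. Finally, $\tilde h(0,[N])=0$ and $\tilde h(\one,\emptyset)\ge h(\one,\emptyset)-N/K$.
\end{proof}

\paragraph{Weights}
The algorithm uses the multipliers of the constraints~\eqref{eq:cam}. For real weights $w=(w_{i,x})$, define
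\[
\Lambda_w(g)=\sum_{i}\sum_{x\in\mathcal{X}_i}w_{i,x}\bigl[g(x+e_i,\emptyset)-g(x,\{i\})\bigr].
\]

\begin{lem}[Dual weights]\label{lem:dual}
There are weights $w$, depending only on $N$ and $K$, such that every model $g$ of depth $K$, camouflaged or not, satisfies
\[
g(\one,\emptyset)-\rho_{N,K}\,g(0,[N])\ge\Lambda_w(g).
\]
\end{lem}
\begin{proof}
The models of depth $K$ form a polyhedral cone. By scaling, the left side is nonnegative on the intersection of this cone with the subspace~\eqref{eq:cam}. By Farkas' lemma, it is a nonnegative combination of the linear forms defining the cone plus a linear combination of the forms defining the subspace. The latter combination is $\Lambda_w$.
\end{proof}

\paragraph{Update and distributed realization}
In SMW (Algorithm~\ref{alg:smw}), each agent keeps a distribution over its whole block and publishes only $K$ samples per round. It scores each of its candidates by a weighted sum of marginal gains with respect to the published samples. An agent with $M_i=0$ skips the update.

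\begin{algorithm}[t]
\caption{SMW in the server-assisted setting}\label{alg:smw}
\begin{algorithmic}[1]\footnotesize
\Require depth $K$, weights $w$, horizon $T$; $\eta=\sqrt{2\ln n/T}$
\State \textbf{[Agent $i$]} $\mu_i\gets$ uniform distribution on $\cP_i$
\State \textbf{[Agent $i$]} $M_i\gets\sum_x|w_{i,x}|\cdot\max_{p\in\cP_i}f(\{p\})$
\For{$t=1,\dots,T$}
\State \textbf{[Agent $i$]} draw $q_{i,1},\dots,q_{i,K}$ independently from $\mu_i$
\State \textbf{[Agent $i$]} publish these samples
\State \textbf{[All]} $R^t_x\gets\{q_{j,l}: j\in[N],\ l\le x_j\}$ for $x\in\{0,\dots,K\}^N$
\State \textbf{[Agent $i$]} $u^t_i(p)\gets\sum_{x\in\mathcal{X}_i}w_{i,x}f(p\mid R^t_x)$ for $p\in\cP_i$
\State \textbf{[Agent $i$]} multiply $\mu_i(p)$ by $e^{\eta u^t_i(p)/M_i}$ and renormalize
\EndFor
\State \textbf{[Server]} \Return the best of $R^1_{\one},\dots,R^T_{\one}$
\end{algorithmic}
\end{algorithm}

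\subsection{Performance Guarantee of SMW}

\begin{thm}[Sharp threshold]\label{thm:main}
Let $N\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] With suitable $K$, $w$ and $T$, SMW has factor $\rho_N-\varepsilon$ and cost $O_{N,\varepsilon}(\log n)$.
\item[(b)] Every protocol with factor $\rho_N+\varepsilon$ has cost at least $\varepsilon n-N$.
\item[(c)] Suppose instead that $f(S)$ is a publicly known function of the embeddings of $S$, and that nodes exchange arbitrary bit strings. Factor $\rho_N+\varepsilon$ then requires $\Omega(\varepsilon n/N)-O(N\log n)$ bits in the worst case, even for embeddings of $O(\log(Nn))$ bits.
\end{enumerate}
\end{thm}

\begin{thm}[Value of the threshold]\label{thm:value}
For two agents,
\[
\rho_2=\tfrac12\bigl(1+\tfrac1e\bigr)=0.6839\ldots
\]
For every $N\ge2$,
\[
1-\frac1e+\frac1{900N^2}\le\rho_N\le1-\Bigl(1-\frac1N\Bigr)^N .
\]
\end{thm}

\begin{thm}[Facility location]\label{thm:fl}
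On the class of facility-location utilities, all three parts of Theorem~\ref{thm:main} hold with $\rho_N$ replaced by $1-(1-1/N)^N$.
\end{thm}

Appendix~\ref{app:proofs} contains the proofs of all theorems.

\begin{rem}[Comparison with CG]
For every fixed team, SMW guarantees more than $1-1/e$ with logarithmic communication. The classical upper bound $1-(1-1/N)^N$ is not the threshold in general either, since $\rho_2<3/4$. In Theorem~\ref{thm:fl}, the lower bound on communication is essentially that of~\cite{mv} and the rounding inequality is that of~\cite{as}. The new part is that value queries and few transfers suffice. The number of weights is exponential in $N$, so SMW is meant for small teams and does not conflict with computational hardness at $1-1/e$.
\end{rem}

\subsection{Communication Efficiency}

We now let $N$ grow. Call a protocol \emph{upload-only} if no agent ever receives an element. It may still be adaptive and exchange any other messages.

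\begin{thm}[No downloads]\label{thm:silent}
There is a protocol with no communication of any kind and factor
\[
\frac{1}{\sqrt{N/2}+O(N^{1/4})}.
\]
Every upload-only protocol of cost $B$ has factor at most $\sqrt{2/N}+(B+N)/n$.
\end{thm}

\begin{rem}[Planned activation]
Suppose the agents fix their active sets before any download, and the solution is chosen from these sets. The server could make the best such choice alone, so the upload-only bound applies. With $o(n)$ active elements, planning activation in advance is asymptotically no better in the worst case than sending nothing.
\end{rem}

\begin{thm}[Budget and factor]\label{thm:budget}
Let $n\ge N$. The best factor at cost $B\ge0$ is
\[
\Theta\bigl(\min\{1,\sqrt{B+N}/N\}\bigr),
\]
and it is at most $7\sqrt{B+N}/N$. On utilities of curvature at most $c$, the best factor at cost $B\ge N$ is
\[
1-c+c\cdot\Theta\bigl(\min\{1,\sqrt B/N\}\bigr).
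\]
All implied constants are absolute.
\end{thm}

So the $\Theta(N^2)$ transfers of SG are necessary for any constant factor. Curvature supplies the factor $1-c$ for free, by letting each agent take its best singleton. Recovering a constant fraction of the remaining $c$ takes $\Omega(N^2)$ transfers, however small $c>0$ is.

The next lemma completes Table~\ref{tab:main}. It restates the accelerated CG of~\cite{bv} in our model.

\begin{lem}[Quadratic cost below $1-1/e$]
Factor $1-(1+1/T)^{-T}$ is attainable at cost $N^2T$.
\end{lem}
\begin{proof}
Make $T$ passes over the agents. Each agent in turn publishes an element maximizing $\E f(p\mid R)$, where $R$ keeps each earlier publication independently with probability $1/T$. Let $R_t$ be this random set after pass $t$, and let $F_t=\E f(R_t)$. Submodularity gives
\[
F_t-F_{t-1}\ge\frac1T\sum_i\E f(p_i^\star\mid R_t)\ge\frac{\OPT-F_t}{T},
\]
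so $F_T\ge(1-(1+1/T)^{-T})\OPT$. Elements enter $R_T$ independently, with total probability at most one per block. Lossless rounding~\cite{ccpv} yields a feasible set of published elements with value at least $F_T$.
\end{proof}

\section{Numerical Evaluation}

The numbers below come from the formulas in our proofs. No simulation is involved.

\textbf{Small teams.} For facility location with $2$, $3$, $6$ and $10$ agents, the thresholds are $0.750$, $0.704$, $0.665$ and $0.651$. The guarantee of CG is $0.632$.

\textbf{The hardest two-agent instance.} With $Z$ a Poisson variable of mean one, $a$ decoys of the first agent and $b$ of the second have value $1-\frac12\E[(Z-a)_+(Z-b)_+]$. One decoy is worth $0.5$. Two from the same agent are worth $0.816$ but are infeasible. One from each agent is worth $0.684$, while the planted pair is worth $1$.

\textbf{Large teams.} For $N=10^4$, the communication-free policy guarantees $1/94>0.0106$ by~\eqref{eq:silent}. The upper bound for large $n$ is about $0.0141$, and greedy without communication guarantees $0.0001$.

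\section{Conclusion}

For every team size, one linear program gives the exact factor at which the communication for~\eqref{eq:prob} becomes linear in the data. For large teams, every constant factor below $1-1/e$ costs $\Theta(N^2)$ transfers. Three questions remain open. We have no closed form for $\rho_N$ when $N\ge3$. We do not know whether the factor $\log n$ in Theorem~\ref{thm:main}(a) is needed. Finally, Theorems~\ref{thm:silent} and~\ref{thm:budget} count transfers, and we have not proved versions that count bits.

\begin{thebibliography}{99}\footnotesize
\bibitem{survey} S. Dutta, B. Gharesifard, and S. L. Smith, ``Submodular optimization with applications to decision and control,'' arXiv:2606.10192, 2026.
\bibitem{fnw} M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, ``An analysis of approximations for maximizing submodular set functions II,'' \emph{Math. Program. Study}, vol. 8, 1978.
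\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{mhk} A. Mokhtari, H. Hassani, and A. Karbasi, ``Decentralized submodular maximization: Bridging discrete and continuous settings,'' in \emph{ICML}, 2018.
\bibitem{rk} N. Rezazadeh and S. S. Kia, ``Distributed strategy selection: A submodular set function maximization approach,'' \emph{Automatica}, vol. 153, 2023.
\bibitem{atcg} M. Rostami and S. S. Kia, ``Adaptive threshold-driven continuous greedy method for scalable submodular optimization,'' arXiv:2604.03419, 2026.
\bibitem{bv} A. Badanidiyuru and J. Vondr\'ak, ``Fast algorithms for maximizing submodular functions,'' in \emph{SODA}, 2014.
\bibitem{poisson} A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh, ``A Poisson process for submodular maximization,'' arXiv:2605.03071, 2026.
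\bibitem{fw} Y. Filmus and J. Ward, ``The power of local search: Maximum coverage over a matroid,'' in \emph{STACS}, 2012.
\bibitem{as} A. Ageev and M. Sviridenko, ``Pipage rounding: A new method of constructing algorithms with proven performance guarantee,'' \emph{J. Comb. Optim.}, vol. 8, 2004.
\bibitem{mv} A. McGregor and H. T. Vu, ``Better streaming algorithms for the maximum coverage problem,'' \emph{Theory Comput. Syst.}, vol. 63, 2019.
\bibitem{fnsz} M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, ``The one-way communication complexity of submodular maximization with applications to streaming and robustness,'' in \emph{STOC}, 2020.
\bibitem{gs} B. Gharesifard and S. L. Smith, ``Distributed submodular maximization with limited information,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.
\bibitem{gahm} D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, ``The impact of information in distributed submodular maximization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, 2019.
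\bibitem{immm} P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni, ``Composable core-sets for diversity and coverage maximization,'' in \emph{PODS}, 2014.
\bibitem{benw} R. Barbosa, A. Ene, H. L. Nguyen, and J. Ward, ``The power of randomization: Distributed submodular maximization on massive datasets,'' in \emph{ICML}, 2015.
\bibitem{mz} V. Mirrokni and M. Zadimoghaddam, ``Randomized composable core-sets for distributed submodular maximization,'' in \emph{STOC}, 2015.
\bibitem{nw} G. L. Nemhauser and L. A. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \emph{Math. Oper. Res.}, vol. 3, 1978.
\bibitem{von} J. Vondr\'ak, ``Symmetry and approximability of submodular maximization problems,'' \emph{SIAM J. Comput.}, vol. 42, 2013.
\bibitem{sgk} M. Streeter, D. Golovin, and A. Krause, ``Online learning of assignments,'' in \emph{NIPS}, 2009.
\bibitem{rough} T. Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J. ACM}, vol. 62, 2015.
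\bibitem{pcm} D. Paccagnan, R. Chandan, and J. R. Marden, ``Utility design for distributed resource allocation, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{gro} A. Gronemeier, ``Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness,'' in \emph{STACS}, 2009.
\bibitem{svw} M. Sviridenko, J. Vondr\'ak, and J. Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Math. Oper. Res.}, vol. 42, 2017.
\end{thebibliography}

\appendices

\section{Proofs of the Theorems}\label{app:proofs}

We begin with one lemma for the protocol and one for the lower bounds.

\begin{lem}[A run defines a model]\label{lem:run}
Run SMW with any weights. Let $t$ be uniform in $[T]$ and independent of the run, and put
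\[
g(x,Y)=\E f\bigl(R^t_x\cup\{p_i^\star:i\in Y\}\bigr).
\]
Then $g$ is a model of depth $K$ with $g(0,[N])=\OPT$, the output has expected value at least $g(\one,\emptyset)$, and
\[
\Lambda_w(g)\ge-\|w\|_1\sqrt{2\ln n/T}\;\OPT .
\]
\end{lem}
\begin{proof}
Map the $l$-th decoy of block $i$ to the sample $q_{i,l}$ of round $t$, and map $o_i$ to $p_i^\star$. Composing $f$ with this map gives a normalized monotone submodular function, even if the map is not injective. Given the earlier rounds, the samples are independent, and identically distributed within each block. The expectation therefore depends only on $(x,Y)$, and $g$ is a model. The statements about $g(0,[N])$ and the output are immediate.

Let $\mu_i^t$ be the distribution used in round $t$. For $x\in\mathcal{X}_i$, the sample $q_{i,x_i+1}$ has conditional law $\mu_i^t$ and is conditionally independent of $R_x^t$. Hence
\[
\Lambda_w(g)=\sum_i\E\Bigl[\sum_p\mu_i^t(p)u_i^t(p)-u_i^t(p_i^\star)\Bigr].
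\]
The payoffs $u_i^t$ lie in $[-M_i,M_i]$. On every such payoff sequence, exponential weights has average regret at most $M_i\sqrt{2\ln n/T}$ against each fixed element~\cite[Thm.~2.2]{cbl}. Singletons are feasible, so $\sum_iM_i\le\|w\|_1\OPT$.
\end{proof}

\begin{lem}[Hiding]\label{lem:hide}
Let each block have $n$ elements. Consider a protocol of cost $B$ on a class that contains a utility $f_0$, and a utility $f_O$ for each set $O$ with one element per block. Suppose that, for every $O$:
\begin{enumerate}
\item[(i)] until an element of $O$ is transferred, $f_O$ and $f_0$ agree on every set held by a single node;
\item[(ii)] under $f_O$, every feasible set disjoint from $O$ has at most $\alpha_0$ times the optimal value.
\end{enumerate}
Then the factor is at most $\alpha_0+(B+N)/n$.
\end{lem}
\begin{proof}
Run the protocol on $f_0$, and let $U$ be the set of elements that are transferred or selected. Then $\E|U|\le B+N$. An independent uniformly random $O$ meets $U$ with probability at most $(B+N)/n$. If it does not, then by (i) and induction on the steps, the run on $f_O$ with the same random choices is identical. Its output avoids $O$, and (ii) applies.
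\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $K=\lceil2N/\varepsilon\rceil$, the weights of Lemma~\ref{lem:dual}, and $T=1+\lceil8\|w\|_1^2\varepsilon^{-2}\ln n\rceil$. By Lemmas~\ref{lem:dual} and~\ref{lem:run}, the factor is at least $\rho_{N,K}-\varepsilon/2$. By Lemma~\ref{lem:depth}, this is at least $\rho_N-\varepsilon$. The cost is $N^2KT$.

(b) Let $g\le1$ attain~\eqref{eq:rho}. Let $f_O$ be the utility defined by $g$ when the elements of $O$ are planted and all others are decoys. Let $f_0$ treat every element as a decoy. By~\eqref{eq:cam}, these utilities agree on sets with at most one element of $O$. Until an element of $O$ is transferred, no node holds two of them. The optimum of $f_O$ is $1$, and feasible sets avoiding $O$ have value at most $\rho_N$. Lemma~\ref{lem:hide} gives $\varepsilon\le(B+N)/n$.

(c) In the unique disjointness problem, party $i$ holds $D_i\subseteq[n]$. The sets are promised either to be pairwise disjoint, or to have one common element and be otherwise disjoint. Distinguishing the two cases with small constant error takes $\Omega(n/N)$ bits, even on a shared blackboard~\cite{gro}.

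Give the $l$-th element of block $i$ the label $l$ if $l\in D_i$, and the label $0$ otherwise. Its embedding is its block index and label. To evaluate a set $S$, treat an element as planted if it shares a nonzero label with another element of $S$, and apply the model $g$ from (b). By~\eqref{eq:cam}, this rule gives $f_0$ in the disjoint case and $f_O$ in the other case, where $O$ consists of the elements with the common label.

In the second case, a protocol with factor $\rho_N+\varepsilon$ exceeds the value $\rho_N$ with probability at least $\varepsilon$. Its output then contains two elements with the same nonzero label. This never happens in the disjoint case, and it can be checked with $O(N\log n)$ bits. Thus $O(1/\varepsilon)$ repetitions decide unique disjointness, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We work with $h=1-g$, where $g\le1$ is feasible in~\eqref{eq:rho}. Put $H(x)=h(x,\emptyset)$ and $\Delta_iH(x)=H(x)-H(x+e_i)$. The function $H$ takes values in $[0,1]$ and is convex in each coordinate. By~\eqref{eq:cam}, $\Delta_iH(x)$ is the marginal gain of $o_i$ at $(x,\emptyset)$. All planted elements together gain $H(x)$, so
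\begin{equation}\label{eq:slack}
\sigma(x):=\sum_i\Delta_iH(x)-H(x)\ge0 .
\end{equation}
For $N=2$ this reads
\begin{equation}\label{eq:two}
H(a+1,b)+H(a,b+1)\le H(a,b).
\end{equation}

\emph{Upper bound on $\rho_2$.} Let $Z$ be Poisson with mean one, and define
\[
H(a,b)=\tfrac12\E\bigl[(Z-a)_+(Z-b)_+\bigr].
\]
Set $h(x,\emptyset)=H(x)$, $h(x,\{i\})=H(x+e_i)$ and $h(x,\{1,2\})=0$. Then $H(0,0)=1$, $h$ is nonincreasing, and~\eqref{eq:cam} holds.

We check supermodularity for each pair of added elements. All second differences of $H$ are nonnegative, because $H$ is an average of products of nonnegative nonincreasing convex functions. This handles two decoys. It also handles a decoy and a planted element when the other planted element is absent. If the other one, $o_j$, is present, the condition says that $H(x+e_j)$ is nonincreasing, which holds. For the two planted elements the condition is~\eqref{eq:two}. To verify it, assume $a\le b$ by symmetry. The identity $\E[Z\phi(Z)]=\E\phi(Z+1)$ gives
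\begin{align*}
H(a,b)-H(a+1,b)&=\tfrac12\E(Z-b)_+\\
&=\tfrac12\E[Z(Z-b-1)_+]\\
&\ge H(a,b+1).
\end{align*}
So $1-h$ is feasible. Since $H(1,1)=\frac12(1-1/e)$, we get $\rho_2\le\frac12(1+1/e)$.

\emph{Lower bound on $\rho_2$.} Take any feasible $g\le1$. Averaging it with the model in which the agents are exchanged, we may assume $H(a,b)=H(b,a)$. For $b\ge1$ let
\begin{align*}
z_b&=\int_0^1t^{b-1}(1-t)e^{-t}\,dt,\\
v_b&=z_b-z_{b+1}=\int_0^1t^{b-1}(1-t)^2e^{-t}\,dt .
\end{align*}
Both sequences decrease to zero, with $z_1=1/e$ and $v_1=1-2/e$. For $b\ge2$, integrating the derivative of $t^{b-1}(1-t)^2e^{-t}$ over $[0,1]$ gives
\[
v_b+(b+1)z_b=(b-1)z_{b-1}.
\]
Place masses $v_{b-1}-v_b$, $v_b$ and $z_b$ at the points $0$, $1$ and $b+1$. Their total is $z_{b-1}$ and their mean is $b-1$. Jensen's inequality for $H(\cdot,b)$, followed by~\eqref{eq:two} at $(0,b)$, gives
\begin{align*}
z_{b-1}H(b-1,b)
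&\le(v_{b-1}-v_b)H(0,b)+v_bH(1,b)\\
&\qquad+z_bH(b+1,b)\\
&\le v_{b-1}H(0,b)-v_bH(0,b+1)\\
&\qquad+z_bH(b,b+1).
\end{align*}
Thus $z_bH(b,b+1)-v_bH(0,b+1)$ is nondecreasing in $b\ge1$. It tends to zero, so
\[
z_1H(1,2)\le v_1H(0,2).
\]
Convexity gives $H(1,2)\ge2H(1,1)-H(1,0)$. Inequality~\eqref{eq:two} and symmetry give $H(0,2)\le H(1,0)-H(1,1)$ and $H(1,0)\le\frac12$. Since $2z_1+v_1=1$, we conclude that
\[
H(1,1)\le(z_1+v_1)H(1,0)\le\tfrac12(1-1/e).
\]

\emph{Upper bound on $\rho_N$.} Draw $J$, and a label for each decoy, independently and uniformly from $[N]$. Let $o_i$ cover the event $J=i$, and let each decoy cover the event that its label equals $J$. The covered probability is the model
\begin{equation}\label{eq:prod}
g(x,Y)=1-(1-1/N)^{|x|}(1-|Y|/N).
\end{equation}
It is feasible in~\eqref{eq:rho} and has value $1-(1-1/N)^N$.

\emph{Lower bound on $\rho_N$.} Take any feasible $g\le1$. Let $m_i(x)=h(x,[N]\setminus\{i\})$, the gain of $o_i$ when it is the last planted element to be added. Submodularity gives
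\[
\Delta_iH(x)-\sigma(x)\le m_i(x)\le\Delta_iH(x).
\]
The sequence $b\mapsto m_i(x+be_i)$ is convex. By the last display, its first decrement is at most
\[
\lambda_i(x):=\Delta_i^2H(x)+\sigma(x+e_i).
\]
Its first $L$ terms sum to at most $\sum_{b\ge0}\Delta_iH(x+be_i)\le1$. Therefore $Lm_i(x)-\binom L2\lambda_i(x)\le1$, and
\begin{equation}\label{eq:key}
\Delta_iH(x)\le\frac1L+\sigma(x)+\frac{L-1}2\lambda_i(x).
\end{equation}

Let $X$ have independent Bernoulli$(t)$ coordinates, let $X^i$ be $X$ with coordinate $i$ set to zero, and let $\varphi(t)=\E H(X)$. Then
\[
-\varphi'(t)=\sum_i\E\Delta_iH(X^i)=\varphi(t)+s(t),
\]
where
\[
s(t)=\E\sigma(X)+t\sum_i\E\Delta_i^2H(X^i)\ge0 .
\]
For each $i$ we have $\E\sigma(X)=(1-t)\E\sigma(X^i)+t\,\E\sigma(X^i+e_i)$. So for $t\in[\frac13,\frac23]$, both $\E\sigma(X^i)$ and $\E\lambda_i(X^i)$ are at most $3s(t)$. Apply~\eqref{eq:key} at $X^i$ with $L=8N$ and sum over $i$. On this interval we obtain
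\[
\varphi(t)\le-\varphi'(t)\le\tfrac18+13N^2s(t).
\]
If $\varphi(1)<\frac14$, then $g(\one,\emptyset)>\frac34$ and the bound holds. Otherwise $\varphi\ge\frac14$ throughout, so $s(t)\ge1/(104N^2)$ on $[\frac13,\frac23]$. Integrating $(e^t\varphi)'=-e^ts$ gives $e\,\varphi(1)\le1-1/(312N^2)$. As $\varphi(1)=H(\one)$ and $312e<900$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fl}]
The model~\eqref{eq:prod} defines weighted coverage functions, which are facility-location utilities. Using it in the proofs of Theorem~\ref{thm:main}(b) and (c) gives the lower bounds on communication.

For the protocol, put $\beta=1-(1-1/N)^N$ and fix $\delta>0$. Let $\theta_0(y)$ equal $1$ for $y\le1$, equal $0$ for $y\ge1+\delta$, and be linear in between. For $y,k\ge0$,
\begin{align*}
\min\{1,k\}&\le\theta_0(y)k+1-\theta_0(y),\\
\min\{1,y\}&\ge\theta_0(y)y+1-\theta_0(y)-\delta y .
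\end{align*}
By the Weierstrass theorem, some polynomial $\theta(y)=\sum_{s<K}b_s(1-y/N)^s$ is within $\delta$ of $\beta\theta_0$ on $[0,N]$. For $y\in[0,N]$ it follows that
\begin{equation}\label{eq:point}
\beta\min\{1,y\}-\beta\min\{1,k\}\ge\theta(y)(y-k)-2\delta(y+k).
\end{equation}
Run SMW with
\[
w_{i,x}=b_{|x|}\,N^{-|x|}\frac{|x|!}{x_1!\cdots x_N!}\quad\text{for }|x|<K,
\]
and all other weights zero. These weights do not depend on $f$ or $n$.

For the analysis, split each maximum into level sets. This writes $f(S)$ as the total weight $\omega_v\ge0$ of those sets $C_v\subseteq\cP$ that $S$ meets. Condition on the distributions of one round. Let $y_v=\sum_i\mu_i(C_v)$, and let $k_v$ count the elements $p_i^\star$ in $C_v$. By the AM--GM inequality and concavity, $R_{\one}$ meets $C_v$ with probability at least
\[
1-(1-y_v/N)^N\ge\beta\min\{1,y_v\}.
\]
The set $R_x$ misses $C_v$ with probability $\prod_j(1-\mu_j(C_v))^{x_j}$. By the multinomial theorem, the sum of these probabilities with weights $w_{i,x}$ is $\theta(y_v)$. So the model $g$ of Lemma~\ref{lem:run} satisfies
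\[
\Lambda_w(g)=\E\sum_v\omega_v\,\theta(y_v)(y_v-k_v).
\]
Both $\sum_v\omega_vy_v$ and $\sum_v\omega_vk_v$ are sums of $N$ expected singleton values, so each is at most $N\,\OPT$. Summing~\eqref{eq:point} with weights $\omega_v$ gives
\[
g(\one,\emptyset)\ge(\beta-4\delta N)\OPT+\Lambda_w(g).
\]
Take $\delta=\varepsilon/(8N)$, take $T$ as in Theorem~\ref{thm:main}(a), and apply Lemma~\ref{lem:run}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:silent}]
\emph{The policy.} Let $t=N^{-1/4}/2$ and $m=\lfloor\sqrt{2N(1-t)}\rfloor\ge1$. For a distribution on $\cP_i$, let $R_i^a$ be the set formed by $a$ independent samples. Agent $i$ finds a distribution $\mu_i$ that maximizes
\[
\sum_{a=1}^m\frac1a\,\E f(R_i^a),
\]
and selects one sample from it. This uses only its own block.

The derivative of this objective at $\mu_i$ toward the point mass on $p_i^\star$ is
\[
\sum_{a=1}^m\bigl[\E f(R_i^{a-1}\cup\{p_i^\star\})-\E f(R_i^a)\bigr].
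\]
It is nonpositive, and telescoping gives
\[
\sum_{a=0}^{m-1}\E f(p_i^\star\mid R_i^a)\le\E f(R_i^m).
\]
With $R^a=\bigcup_iR_i^a$, we have $\OPT\le f(R^a)+\sum_if(p_i^\star\mid R_i^a)$. Summing over $a$ yields
\begin{equation}\label{eq:sum}
m\,\OPT\le\sum_{a=0}^{m-1}\E f(R^a)+\sum_i\E f(R_i^m).
\end{equation}

Let $S$ be the output, and let $S(r)$ keep each of its elements independently with probability $r$. The function $F(r)=\E f(S(r))$ is concave and nondecreasing, with $F(0)=0$. Put $A=F(1)$ and $\pi=F'(1)\ge0$. For fresh samples $q_i\sim\mu_i$,
\[
\sum_i\E f(q_i\mid S(r))\le\sum_i\E f(q_i\mid S(r)\setminus\cP_i)=F'(r).
\]
Since $R^1$ is distributed as $S$, the case $r=1$ gives $\E f(R^a)\le A+a\pi$. The case $r=t$ and concavity give
\begin{align*}
\sum_i\E f(R_i^m)&\le NF(t)+mF'(t)\\
&\le N\bigl(A-(1-t)\pi\bigr)+mA/t .
\end{align*}
Insert both bounds in~\eqref{eq:sum}. The coefficient of $\pi$ is at most $m^2/2-N(1-t)\le0$. Hence
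\begin{equation}\label{eq:silent}
\OPT\le\Bigl(\frac Nm+1+\frac1t\Bigr)A,
\end{equation}
and the bracket is $\sqrt{N/2}+O(N^{1/4})$.

\emph{The bound for upload-only protocols.} Now let $m=\lceil\sqrt{2N}\rceil$ and $\psi(a)=\sum_{r=1}^a(1-r/m)_+$. Define
\begin{align*}
f_O(S)&=\psi(|S\setminus O|)\\
&\quad+\sum_i\min\Bigl\{1,\ |S\cap O\cap\cP_i|+\frac{|(S\setminus O)\cap\cP_i|}{m}\Bigr\},
\end{align*}
and define $f_0$ by the same formula with $O=\emptyset$. Each term is a nondecreasing concave function of a nonnegative additive function, so these utilities are monotone and submodular.

A subset of one block that contains its element of $O$ and $a$ other elements has $f_O$-value $1+\psi(a)$. Its $f_0$-value is $\min\{1,(a+1)/m\}+\psi(a+1)$, which is the same. The utilities also agree on sets disjoint from $O$. Agents hold only their own blocks, so condition (i) of Lemma~\ref{lem:hide} holds. Moreover $f_O(O)=N$, while a feasible set avoiding $O$ has value at most $N/m+(m-1)/2\le\sqrt{2N}$. Lemma~\ref{lem:hide} finishes the proof.
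\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The unrestricted class is the case $c=1$.

\emph{Protocols.} For $B<N$, use Theorem~\ref{thm:silent}. For $B\ge N$, let $k=\min\{N,\lfloor\sqrt B\rfloor\}$. As in~\cite{svw}, write $f=\ell+f'$, where $\ell(S)=(1-c)\sum_{p\in S}f(\{p\})$ and $f'$ is monotone submodular. Choose a uniformly random set $J$ of $k$ agents. They run SG on $\ell+f'/2$ through the server, which takes at most $k^2\le B$ transfers. Every other agent selects its best singleton.

Let $S^\star$ be the optimal solution, and let a subscript $J$ denote restriction to the blocks in $J$. The greedy choices give
\[
\ell(S_J)+\tfrac12f'(S_J)\ge\ell(S_J^\star)+\tfrac12\bigl(f'(S_J^\star)-f'(S_J)\bigr).
\]
Hence $f(S)\ge\ell(S^\star)+f'(S_J^\star)/2$. By submodularity, $\E f'(S_J^\star)\ge(k/N)f'(S^\star)$ and $\ell(S^\star)\ge(1-c)\OPT$. The factor is therefore at least $1-c+ck/(2N)$.

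\emph{The bound for all protocols.} We may assume $7\sqrt{B+N}<N$, so that $m=\lceil\sqrt{B+N}\rceil\le n$. Give each block $m$ elements. Plant one element $o_i$ in each block, uniformly and independently, and let $O$ be the planted set. Take
\[
f(S)=|S\cap O|+\min\{|S\setminus O|,2m\}.
\]
Then $\OPT=N$, and $f(S)=|S|$ whenever $|S|\le2m$.

An element is \emph{probed} when it is first transferred or selected. An agent becomes \emph{exposed} when it has received more than $m$ elements. Imagine announcing whether each probed element is planted, and announcing $o_i$ when agent $i$ becomes exposed. These announcements determine every oracle answer: an unexposed agent holds at most $2m$ elements, and any other node holds only elements whose status has been announced. In expectation there are at most $B+N$ probes and at most $B/m$ exposed agents.

Fix $i$, the random choices of the protocol, and all $o_j$ with $j\ne i$. Follow the run in which every probe in $\cP_i$ is answered ``not planted.'' Stop when agent $i$ is exposed, all of $\cP_i$ has been probed, or the run ends. Let $q_1,\dots,q_L$ be the elements of $\cP_i$ probed by then. The true run follows this one until it probes $o_i$ or reaches the stopping point. So $o_i$ is probed while $i$ is unexposed with probability $L/m$, and the expected number of probes in $\cP_i$ is at least
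\[
\sum_{r=1}^L\Bigl(1-\frac{r-1}m\Bigr)\ge\frac L2 .
\]
Averaging and summing over $i$, at most $2(B+N)/m$ planted elements are probed while their owners are unexposed, in expectation. Every other selected planted element belongs to an exposed agent. Therefore
\[
\E f(S)\le2m+\frac{2(B+N)}m+\frac Bm\le7\sqrt{B+N}.
\]

For curvature $c$, use the utility $(1-c)|S|+cf(S)$. It has curvature at most $c$ and optimum $N$, and the same announcements determine its oracle answers. The factor is thus at most $1-c+7c\sqrt{B+N}/N$.
\end{proof}

\section{Extension to General Partition Budgets}\label{app:kappa}

Suppose agent $i$ may select up to $\kappa_i\le\kappa$ elements. Treat each of its feasible subsets as one new element, and value a collection of new elements by applying $f$ to their union. The new utility is monotone submodular, and it is a facility-location utility if $f$ is. Each new block has at most $(n+1)^\kappa$ elements, and sending one takes at most $\kappa$ transfers.

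SMW therefore attains $\rho_N-\varepsilon$, or $1-(1-1/N)^N-\varepsilon$ for facility location, at cost $O_{N,\varepsilon}(\kappa^2\log n)$. Its local computation is exponential in $\kappa$. No larger factor holds for all budgets at sublinear cost, because unit budgets are a special case. The policy of Theorem~\ref{thm:silent} keeps its factor as well.

A shared cardinality constraint $|S|\le k$ is handled by running SMW for every split of $k$ among the agents. For two agents this gives factor $\frac12(1+1/e)-\varepsilon$ at cost $O_\varepsilon(k^3\log n)$, above the one-way threshold $2/3$ of~\cite{fnsz}.

\end{document}
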